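# The LMS Algorithm with Momentum at Finite Effective Gain: Weak Convergence, Stability and Steady State

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least mean square (LMS) algorithm with gain $\mu$ and momentum $\gamma\to1$. The signals are stationary and ergodic, have a non-singular correlation matrix $R$, and satisfy a mixing condition. Gerencsér, Csáji and Sabanis obtained a Gaussian weak limit of the truncated algorithm for $\mu=c(1-\gamma)^2$. We extend their theorem, without truncation, up to gains $\mu\sim\alpha(1-\gamma)$, where the limit is a diffusion with multiplicative noise. For $\alpha$ below a threshold $\alpha_*$, the algorithm is almost surely stable and its steady state converges to that of the diffusion. Under a non-degeneracy condition the threshold is exact. For Gaussian regressors with autocovariances $\rho_kR$ and independent noise, $\alpha_*=2/(\operatorname{tr}R\sum_k\rho_k^2)$. If in addition $R$ is a multiple of the identity, the limiting steady state is a Student law.

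## 1. Introduction

LMS is stochastic gradient descent (SGD) for a least squares criterion with a fixed gain $\mu$. Polyak's momentum adds a fraction $\gamma$ of the previous step to each update. Yuan, Ying and Sayed [2] showed that, for small gains, the result behaves like plain SGD with the *effective gain* $\mu/(1-\gamma)$. For LMS their argument uses independent observations.

Gerencsér, Csáji and Sabanis [1] treated dependent signals with $\mu=c(1-\gamma)^2$. They obtained a Gaussian diffusion limit and stated that its stationary covariance is a multiple of that of plain LMS. Their process is stopped on leaving a bounded domain. They also assume an invariance principle along the mean trajectory (C3'), that a perturbation is negligible (CW), and that weak convergence carries over to infinite time.

Among later results, Lee, Zummo and Wu [3] prove a Gaussian last-iterate limit for independent data and fixed momentum. Li and Wu [4] prove a steady-state Gaussian limit for dependent data without momentum. As in [1], the effective gain vanishes in both limits. Jin, Zheng and Guo [5] prove stability of a normalized Momentum LMS for non-stationary data when $\gamma=O(\mu)$.

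At finite effective gain, mean-square stability has been studied for independent data [3, 6]. Heavy tails are known for plain SGD [7], and Student-type laws occur in diffusion models of it [8, 9]. We know of no earlier limit law for the iterates when $\gamma\to1$ and the effective gain stays positive, even for independent data.

Here we let $\mu/(1-\gamma)\to\alpha\in[0,\infty)$ and $\mu/(1-\gamma)^2\to c\in(0,\infty]$. The main contribution is the case $\alpha>0$. The scaling of [1] is covered by the same proof. Under the signal conditions C0, C1 and CM of Section 2 we obtain:

- weak convergence without truncation and without CW (Theorem 1);
- stability and convergence of the steady state for every $\alpha<\alpha_*$, and instability for every $\alpha>\alpha_*$ under a non-degeneracy condition (Theorem 2);
- covariance equations for the limit, which show that the formula of [1] needs a commutation hypothesis (Theorem 3);
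- the value of $\alpha_*$ for Gaussian regressors with separable autocovariance, and the limit law when they are also isotropic (Theorem 4).

We view the recursion as a weakly damped oscillator with random stiffness. Stochastic averaging of such oscillators is classical in random vibration theory; see [10] for a single oscillator. Our coordinates are the Prüfer variables used for random Schrödinger operators. In that field, Sadel and Virág [11] derive diffusion limits for products of independent matrices in a rotating frame, and Sadel and Schulz-Baldes [12] expand the Lyapunov exponent for scalar mixing potentials. The additional work here is to pass to infinite time for unbounded, dependent, vector-valued signals, and to solve the Gaussian case in every dimension.

## 2. The Optimal Linear Filter and Momentum LMS

We observe regressors $x_n\in\mathbb R^d$ and outputs $y_n\in\mathbb R$.

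**[C0]** The process $\{(x_n,y_n)\}_{n\in\mathbb Z}$ is strictly stationary, ergodic and square integrable.

**[C1]** The matrix $R\doteq\mathbb E[x_0x_0^{\mathrm T}]$ is non-singular.

The optimal filter is $\theta^*\doteq R^{-1}\mathbb E[x_0y_0]$. For $\mu>0$ and $0<\gamma<1$, Momentum LMS is
$$\theta_{n+1}=\theta_n+\mu x_{n+1}(y_{n+1}-x_{n+1}^{\mathrm T}\theta_n)+\gamma(\theta_n-\theta_{n-1}).\tag{1}$$

Put $\Delta_n\doteq\theta_n-\theta^*$ and $v_n\doteq y_n-x_n^{\mathrm T}\theta^*$. We collect the noise in the centered $d\times(d+1)$ matrix
$$\zeta_n\doteq[\,x_nv_n,\ R-x_nx_n^{\mathrm T}\,].$$
For a matrix $\xi$ of this size, let $\xi[\Delta]\doteq\xi\binom1\Delta$, and let $\xi'$ denote its last $d$ columns. Then
$$\Delta_{n+1}=\Delta_n-\mu R\Delta_n+\gamma(\Delta_n-\Delta_{n-1})+\mu\,\zeta_{n+1}[\Delta_n].\tag{2}$$

Let $\mathcal F_n$ be generated by the data up to time $n$. In place of the invariance principle assumed in [1], we impose a condition on the data.

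**[CM]** $\mathbb E|\zeta_0|^2<\infty$ and $\sum_{k\ge1}\mathbb E\big[(1+|\zeta_0|)\,|\mathbb E[\zeta_k\mid\mathcal F_0]|\big]<\infty$.

Independent data with finite fourth moments satisfy CM. By Davydov's covariance inequality, so do strongly mixing data with $\mathbb E|\zeta_0|^p<\infty$ and $\sum_k\alpha_{\rm mix}(k)^{1-2/p}<\infty$ for some $p>2$.

Under CM the series defining the local covariance,
$$S(\Delta)\doteq\sum_{k\in\mathbb Z}\mathbb E\big[\zeta_k[\Delta]\,\zeta_0[\Delta]^{\mathrm T}\big],$$
converges absolutely. It is a polynomial of degree at most two in $\Delta$. We write $Q(\Delta)$ for its homogeneous quadratic part and put $S_0\doteq S(0)$.

We use Gordin's martingale decomposition [13]. The square integrability argument below is in the spirit of [14].

**Lemma 1.** *Assume C0, C1 and CM. Then $\zeta_n=m_n+g_{n-1}-g_n$, where $(m_n,g_n)$ is adapted, stationary and ergodic, and $m_n$ are square integrable martingale differences with $\operatorname{Cov}(m_0[\Delta])=S(\Delta)$. Moreover,*
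$$\mathbb Eg_0=0,\qquad \mathbb E[(1+|\zeta_0|)|g_0|]<\infty,\qquad n^{-1/2}\max_{0\le k\le n}|g_k|\to0\ \text{ in probability}.$$

*Proof.* Set $g_n\doteq\sum_{k\ge1}\mathbb E[\zeta_{n+k}\mid\mathcal F_n]$ and $m_n\doteq\zeta_n+g_n-g_{n-1}$. The martingale property and the first two properties of $g$ follow from CM. For the rest, apply a linear functional, so that all variables are real.

The autocovariances of $\zeta$ are summable, so $\mathbb E|\sum_1^nm_k|=O(\sqrt n)$. Burkholder's weak-type inequality states that
$$u\,\mathbb P\Big(\sum_1^nm_k^2>u^2\Big)\le3\,\mathbb E\Big|\sum_1^nm_k\Big|.$$
Thus $n^{-1}\sum_1^nm_k^2$ is tight, and the ergodic theorem gives $\mathbb Em_0^2<\infty$. Hence $m$ satisfies Donsker's invariance principle.

By [15, Theorem 1], so does every centered, adapted, stationary ergodic $L^2$ sequence for which $\sum_k\zeta_0\mathbb E[\zeta_k\mid\mathcal F_0]$ converges in $L^1$. Its limiting variance is the sum of its autocovariances. The difference of the two partial sum processes is $n^{-1/2}(g_{[nt]}-g_0)$. It is therefore tight with continuous limits, and it tends to zero in probability for each $t$. So it tends to zero uniformly on $[0,1]$, and the two variances agree. ∎

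## 3. State-Space Transformation

Write $\lambda\doteq1-\gamma$, $\varepsilon\doteq\sqrt\mu$ and $a\doteq\mu/\lambda$. All limits are taken along a sequence of parameters with the following scaling.

**[CS]** $\lambda\to0$, $\ a\to\alpha\in[0,\infty)$, and $\mu/\lambda^2\to c\in(0,\infty]$.

If $\alpha>0$, then $c=\infty$. In all cases $\varepsilon=O(\sqrt\lambda)$ and $\varepsilon/\lambda\to\sqrt c$.

With $\Omega\doteq R^{1/2}$, define
$$J\doteq\begin{bmatrix}0&\Omega\\-\Omega&0\end{bmatrix},\qquad B\doteq\begin{bmatrix}0\\I\end{bmatrix},\qquad C\doteq[\,\Omega^{-1},\,0\,],\qquad\text{so that}\quad e^{sJ}=\begin{bmatrix}\cos s\Omega&\sin s\Omega\\-\sin s\Omega&\cos s\Omega\end{bmatrix}.$$
Our state vector is
$$U_n\doteq\frac1\varepsilon\begin{bmatrix}\sin(\varepsilon\Omega)\Delta_n\\\cos(\varepsilon\Omega)\Delta_n-\Delta_{n-1}\end{bmatrix}.$$
For small $\varepsilon$ this change of variables is invertible, and $\Delta_n=C_\lambda U_n$ with $C_\lambda\doteq[\,\varepsilon(\sin\varepsilon\Omega)^{-1},0\,]\to C$.

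Rewrite (2) as $\Delta_{n+1}=2\cos(\varepsilon\Omega)\Delta_n-\Delta_{n-1}+\varepsilon f_n$, where
$$f_n=\varepsilon\zeta_{n+1}[\Delta_n]-\frac\lambda\varepsilon(\Delta_n-\Delta_{n-1})+\frac1\varepsilon(2I-\mu R-2\cos\varepsilon\Omega)\Delta_n.$$
Substitution gives $U_{n+1}=e^{\varepsilon J}(U_n+Bf_n)$. Now $\varepsilon^{-1}(\Delta_n-\Delta_{n-1})=B^{\mathrm T}U_n+O(\varepsilon)\Delta_n$, and the last term of $f_n$ is $O(\varepsilon^3)\Delta_n$. Therefore
$$U_{n+1}=e^{\varepsilon J}\big((I+\lambda D_\lambda)U_n+\varepsilon B\,\zeta_{n+1}[C_\lambda U_n]\big),\tag{3}$$
with deterministic matrices $D_\lambda\to-BB^{\mathrm T}$.

Two exact identities will matter. First, $C_\lambda B=0$. Second, the linear part of each step of (3) has determinant $\gamma^d$, since it is similar to the companion matrix of (2).

## 4. Approximation by a Martingale-Driven Recursion

In this section we assume C0, C1, CM and CS. A trigonometric polynomial $f(s)$ is a finite linear combination of the functions $e^{i\omega s}$, $\omega\in\mathbb R$. Its mean value is $\langle f\rangle\doteq\lim_{T\to\infty}T^{-1}\int_0^Tf(s)\,ds$. To treat both regimes together, put
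$$\langle f\rangle_t\doteq f(\sqrt c\,t)\ \text{ if }c<\infty,\qquad\langle f\rangle_t\doteq\langle f\rangle\ \text{ if }c=\infty.$$
The variable inside these brackets is always $s$. Weak convergence, denoted by $\Rightarrow$, refers for processes to the Skorokhod topology.

**Lemma 2.** *Let $Y_n$ be stationary, ergodic and integrable, and let $f$ be a trigonometric polynomial. For each $T$,*
$$\mathbb E\sup_{t\le T}\Big|\lambda\sum_{0\le n<[t/\lambda]}f(\varepsilon n)Y_{n+1}-\mathbb EY_0\int_0^t\langle f\rangle_u\,du\Big|\to0.$$

*Proof.* Suppose first that $Y$ is constant. For $c<\infty$ the sum is a Riemann sum. For $c=\infty$, a frequency $\omega\ne0$ contributes $O(\lambda/|1-e^{i\omega\varepsilon}|)=O(\lambda/\varepsilon)\to0$.

For centered $Y$, split the sum into blocks of length $k$. On each block $f(\varepsilon n)$ varies by $O(k\varepsilon)$. The incomplete block is negligible, because $\mathbb E\max_{n\le N}|Y_n|=o(N)$. The upper limit is thus at most $T\|f\|_\infty\mathbb E|k^{-1}\sum_1^kY_n|$, which vanishes as $k\to\infty$. ∎

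The next lemma concerns products
$$M_{n+1}=\Theta\big(I+\lambda\mathsf D_\lambda+\sqrt\lambda K_\lambda(\zeta_{n+1})\big)M_n,\qquad M_0=I,\tag{4}$$
with invertible factors. Here $\Theta=e^{\varepsilon\mathsf J}$ with $\mathsf J$ skew-symmetric, $\mathsf D_\lambda\to\mathsf D$ are deterministic matrices, and $K_\lambda\to K$ are deterministic linear maps such that
$$K_\lambda(\xi)K_\lambda(\tilde\xi)=0\quad\text{for all }\xi,\tilde\xi.\tag{5}$$

Let $L$ be the continuous matrix-valued Gaussian process with independent increments, drift $\langle e^{-s\mathsf J}\mathsf De^{s\mathsf J}\rangle_t$ and local covariance $\langle\operatorname{Cov}(e^{-s\mathsf J}K(m_0)e^{s\mathsf J})\rangle_t$. Let $\Psi$ solve the Itô equation $d\Psi=dL\,\Psi$ with $\Psi_0=I$.

**Lemma 3.**

*(a) $\Theta^{-[t/\lambda]}M_{[t/\lambda]}\Rightarrow\Psi_t$ as processes.*

*(b) If $\mathcal F_0$-measurable vectors $e_\lambda$ converge in law to $e$, then this holds jointly with (a), and $e$ is independent of $\Psi$.*

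*(c) For each $T$, the variables $\log^+\|M_{[T/\lambda]}\|$ are uniformly integrable.*

*Proof.* We drop the subscript $\lambda$ in the computations.

(a) Put $\hat M_n\doteq(I+\sqrt\lambda K(g_n))M_n$ and $H(\xi)\doteq\lambda^{-1/2}(\Theta^{-1}K(\xi)\Theta-K(\xi))$. The linear maps $H$ converge, since $\varepsilon/\sqrt\lambda\to\sqrt\alpha$. By (5) and Lemma 1,
$$\begin{aligned}\hat M_{n+1}&=\Theta\big(I+\sqrt\lambda K(g_{n+1})+\lambda H(g_{n+1})\big)\big(I+\sqrt\lambda K(\zeta_{n+1})+\lambda\mathsf D\big)\big(I-\sqrt\lambda K(g_n)\big)\hat M_n\\&=\Theta\big(I+\sqrt\lambda K(m_{n+1})+\lambda\mathsf D+\lambda H(g_{n+1})+\lambda\varrho_{n+1}\big)\hat M_n.\end{aligned}$$
For $n\le T/\lambda$ the remainder satisfies $\|\varrho_n\|\le\mathrm{const}\cdot(1+|g_n|)(\delta+\delta^2)$, where
$$\delta\doteq\sqrt\lambda\max_{0\le n\le T/\lambda}(1+|\zeta_n|+|g_n|)\to0\quad\text{in probability}.$$
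Hence $\lambda\sum_{n\le T/\lambda}\|\varrho_n\|\to0$ in probability.

The process $X_t\doteq\Theta^{-[t/\lambda]}\hat M_{[t/\lambda]}\hat M_0^{-1}$ solves $dX=dL^\lambda X_-$ with $X_0=I$, where
$$L^\lambda_t\doteq\sum_{n<[t/\lambda]}\Theta^{-n}\big(\sqrt\lambda K(m_{n+1})+\lambda\mathsf D+\lambda H(g_{n+1})+\lambda\varrho_{n+1}\big)\Theta^n.$$
By Lemma 2 and $\mathbb Eg_0=0$, the last three terms converge to the mean of $L$. Their total variation on $[0,T]$ is tight. The first term gives a martingale whose second moments are bounded and whose largest jump tends to zero in $L^2$. By Lemma 2 its quadratic covariation converges to that of $L$. The martingale functional central limit theorem [16, Theorem 7.1.4] gives $L^\lambda\Rightarrow L$.

Solutions of a linear equation converge weakly when the driving semimartingales do, provided these are sums of $L^2$-bounded martingales and processes of tight total variation ([17]; [18, Theorem IX.6.9]). Thus $X\Rightarrow\Psi$. Since $\delta\to0$, (a) follows.

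(b) Let $h\ge1$ be bounded and continuous, and change the measure by the density $h(e_\lambda)/\mathbb Eh(e_\lambda)$. These densities are uniformly bounded and $\mathcal F_0$-measurable. They preserve the martingale property, the moment bounds and the convergences in probability used in (a). So (a) holds under the new measures with the same limit, which proves (b).

(c) Fix a unit vector $e_0$. Put $e_n\doteq M_ne_0/|M_ne_0|$ and $N\doteq[T/\lambda]$. Let $\kappa$ denote constants independent of $\lambda$. Since $\Theta$ is orthogonal and $\log(1+u)\le u$,
$$\log\frac{|M_{n+1}e_0|}{|M_ne_0|}\le\sqrt\lambda\,e_n^{\mathrm T}K(\zeta_{n+1})e_n+\kappa\lambda(1+|\zeta_{n+1}|^2).$$
We have $\big|w/|w|-e\big|\le2|w-e|$ for unit $e$, and $\|\Theta-I\|=O(\sqrt\lambda)$. Hence
$$|e_n-e_{n-1}|\le\kappa\sqrt\lambda(1+|\zeta_n|).$$
Insert $\zeta_{n+1}=m_{n+1}+g_n-g_{n+1}$ and sum by parts:
$$\log|M_Ne_0|\le\sqrt\lambda\sum_{n<N}e_n^{\mathrm T}K(m_{n+1})e_n+\kappa\sqrt\lambda(|g_0|+|g_N|)+\kappa\lambda\sum_{n=1}^N\big(1+|\zeta_n|^2+(1+|\zeta_n|)|g_n|\big).$$
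The first term is bounded in $L^2$, and the second tends to zero in $L^1$. The third is a bounded multiple of an average of identically distributed integrable variables. All three are uniformly integrable. Letting $e_0$ run over a basis proves (c). ∎

## 5. Weak Convergence without Truncation

Let $\bar U_n$ solve (3) with $\zeta$ replaced by zero and $\bar U_0=U_0$. This is the noise-free momentum iteration. The normalized error is
$$V_n\doteq a^{-1/2}(U_n-\bar U_n).$$
We also need the matrix $A_c\doteq\sqrt c\,J-BB^{\mathrm T}$, for $c<\infty$, and the averaged local covariance
$$\Sigma(z)\doteq\big\langle e^{-sJ}B\,S(Ce^{sJ}z)\,B^{\mathrm T}e^{sJ}\big\rangle,\qquad z\in\mathbb R^{2d}.\tag{6}$$

**Theorem 1 (Weak Convergence up to Finite Effective Gain).** *Assume C0, C1, CM and CS. Let $\theta_{-1}=\theta_0$ be fixed and non-random, and put $z_0\doteq(\Omega\Delta_0,0)$. Below, $Z_0=0$ and $W$ is a standard Brownian motion.*

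*(a) If $c<\infty$, then $V_{[t/\lambda]}\Rightarrow Z_t$, where*
$$dZ_t=A_cZ_t\,dt+B\,S^{1/2}(Ce^{tA_c}z_0)\,dW_t.\tag{7}$$

*(b) If $c=\infty$, and in particular if $\alpha>0$, then $e^{-\varepsilon[t/\lambda]J}V_{[t/\lambda]}\Rightarrow Z_t$, where*
$$dZ_t=-\tfrac12Z_t\,dt+\Sigma^{1/2}\big(e^{-t/2}z_0+\sqrt\alpha\,Z_t\big)\,dW_t.\tag{8}$$

*Proof.* By (3), the vector $(1,\bar U_n,V_n)$ evolves by a product of the form (4), with $\mathsf J=\operatorname{diag}(0,J,J)$, $\mathsf D_\lambda=\operatorname{diag}(0,D_\lambda,D_\lambda)$ and
$$K_\lambda(\xi)(w,\bar u,v)=\Big(0,\ 0,\ B\,\xi\binom{w}{C_\lambda(\bar u+\sqrt a\,v)}\Big).$$
The factors are block triangular and invertible, and (5) holds because $C_\lambda B=0$. Also $U_0\to z_0$. By Lemma 3(a), the rotated vector converges to $(1,\bar z_t,Z_t)\doteq\Psi_t(1,z_0,0)$.

Both $\bar z$ and $Z$ have drift matrix $-\langle e^{-sJ}BB^{\mathrm T}e^{sJ}\rangle_t$. The component $\bar z$ has no noise. By Lemma 1, the local covariance of $Z$ is
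$$\big\langle e^{-sJ}B\,S\big(Ce^{sJ}(\bar z_t+\sqrt\alpha Z_t)\big)B^{\mathrm T}e^{sJ}\big\rangle_t.$$
Since it comes from a linear equation, this covariance factors as $\varsigma\varsigma^{\mathrm T}$ with $\varsigma$ affine in $Z_t$. The drift and covariance therefore determine the law.

If $c=\infty$, then $\langle e^{-sJ}BB^{\mathrm T}e^{sJ}\rangle=I/2$, which gives (8). If $c<\infty$, then $\alpha=0$ and $e^{\varepsilon[t/\lambda]J}\to e^{\sqrt c\,tJ}$ locally uniformly. Undoing the rotation gives (7). ∎

Equation (7) is the limit equation of [1, Theorem 2] in our coordinates. In (8) with $\alpha>0$, the error feeds back into its own noise. No condition on the eigenvalues of $R$ is needed, since (6) includes any resonances between them.

## 6. Stability and Steady State

Let $\Phi_n$ be the transition matrix of the linear part of (3) from time $0$ to time $n$. By the Furstenberg–Kesten theorem, its Lyapunov exponent satisfies, almost surely,
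$$\Lambda\doteq\lim_nn^{-1}\log\|\Phi_n\|=\lim_nn^{-1}\mathbb E\log\|\Phi_n\|=\inf_nn^{-1}\mathbb E\log\|\Phi_n\|.$$

Let $\tilde L$ be the centered matrix Brownian motion with covariance $\langle\operatorname{Cov}(e^{-sJ}Bm_0'Ce^{sJ})\rangle$, and let $d\Xi=d\tilde L\,\Xi$ with $\Xi_0=I$. Lemma 3 applies to $\Phi_n$ with $K_\lambda(\xi)=\sqrt a\,B\xi'C_\lambda$. From now on $\Psi$ denotes this particular limit. In law,
$$\Psi_t=e^{-t/2}\,\Xi_{\alpha t}\quad(c=\infty),\qquad\Psi_t=e^{-\sqrt c\,tJ}e^{tA_c}\quad(c<\infty).$$
Taking $\alpha=1$ and using $\det\Phi_n=\gamma^{dn}$ shows that $\det\Xi_t=1$. Define
$$\ell\doteq\lim_{t\to\infty}t^{-1}\log\|\Xi_t\|\in[0,\infty),\qquad\alpha_*\doteq\frac1{2\ell}\in(0,\infty].$$
The limit exists almost surely and in $L^1$ by the subadditive ergodic theorem. It depends only on $R$ and on the long-run covariance of $x_nx_n^{\mathrm T}$.

Consequently
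$$T^{-1}\log\|\Psi_T\|\to\chi\quad\text{in }L^1,\tag{9}$$
where $\chi=\alpha\ell-\frac12$ if $c=\infty$. If $c<\infty$, then $\chi<0$, because the eigenvalues of $A_c$ solve $u^2+u+cr=0$ with $r$ an eigenvalue of $R$.

For the lower bound on $\Lambda$ we use a non-degeneracy condition.

**[CE]** $Q(\Delta)$ is positive definite for every $\Delta\ne0$.

Let $\Sigma_Q$ be defined by (6) with $Q$ in place of $S$. For a unit vector $e$, the process $X_t=\Xi_te$ is a driftless diffusion with local covariance $\Sigma_Q(X_t)$. Itô's formula gives Khasminskii's representation [19]:
$$\mathbb E\log|X_t|=\int_0^t\mathbb E\,\phi(X_u/|X_u|)\,du,\qquad\phi(e)\doteq\tfrac12\operatorname{tr}\Sigma_Q(e)-e^{\mathrm T}\Sigma_Q(e)e.\tag{10}$$

**Lemma 4.** *Assume C0, C1, CM and CE. Then $\Sigma_Q(z)$ is positive definite for $z\ne0$, $\ell>0$, and $t^{-1}\mathbb E\log|\Xi_te|\to\ell$ uniformly over unit vectors $e$.*

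*Proof.* For $z,w\ne0$, the analytic functions $Ce^{sJ}z$ and $B^{\mathrm T}e^{sJ}w$ do not vanish identically. So $w^{\mathrm T}\Sigma_Q(z)w$ is the mean of a non-negative, non-zero trigonometric polynomial, and is positive.

Thus $X/|X|$ is an elliptic diffusion with smooth coefficients on a compact connected sphere. It has a unique invariant law, so (10) divided by $t$ converges to a constant, uniformly in $e$. This constant is $\ell$, because the spherical average of $\log|Me|$ differs from $\log\|M\|$ by a bounded amount.

By ellipticity, $\Xi_1e$ has a density for every $e\ne0$. Hence the closed subgroup of $SL(2d,\mathbb R)$ generated by the support of $\Xi_1$ preserves neither an ellipsoid nor a finite union of proper non-zero subspaces. It is therefore non-compact and strongly irreducible. Furstenberg's theorem [20] states that the top exponent of an i.i.d. product with such a group is positive. ∎

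**Theorem 2 (Stability Threshold and Steady-State Limit).** *Assume C0, C1, CM and CS.*

*(a) Let $\alpha<\alpha_*$. The limit equation (7) or (8), with $z_0=0$, has a unique invariant law $\pi$. For all small $\lambda$, we have $\Lambda<0$, and (1) has a unique solution $\theta_n^\circ$ that is jointly stationary with the data. Every solution approaches it exponentially fast, almost surely. Moreover,*
$$a^{-1/2}(\theta_0^\circ-\theta^*)\Rightarrow CZ_\infty,\qquad Z_\infty\sim\pi.$$

*(b) If $\alpha>\alpha_*$, then $\sup_n\|\Phi_n\|\to\infty$ in probability.*

*(c) If CE holds and $c=\infty$, then $\alpha_*<\infty$ and*
$$\Lambda/\lambda\to\alpha\ell-\tfrac12.$$
*If also $\alpha>\alpha_*$, then for all small $\lambda$ and Lebesgue-almost every $(\theta_0,\theta_{-1})$ we have $\limsup_nn^{-1}\log|\theta_n|>0$ almost surely.*

*Proof.* Throughout, $T$ is a positive integer and $N\doteq[T/\lambda]$.

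We use the following result [21, Theorem 1.1]. Suppose an affine recursion has stationary ergodic coefficients with finite $\log^+$ moments and a negative top Lyapunov exponent. Then it has a unique stationary solution, given by the almost surely convergent series obtained by backward iteration.

*Step 1: stability.* Let $\alpha<\alpha_*$, so that $\chi<0$. By Lemma 3(a),(c),
$$\limsup\frac\Lambda\lambda\le\limsup\frac{\mathbb E\log\|\Phi_N\|}{N\lambda}\le\frac{\mathbb E\log\|\Psi_T\|}T.$$
Letting $T\to\infty$ gives
$$\limsup\Lambda/\lambda\le\chi.\tag{11}$$
This bound holds for every $\alpha$. In the present case it gives $\Lambda<0$ for small $\lambda$, and hence a unique stationary solution $U_n^\circ$. Exponential attraction follows from $U_n-U_n^\circ=\Phi_n(U_0-U_0^\circ)$.

*Step 2: the limit equation.* Take $z_0=0$. At integer times, $Z$ follows an affine recursion with i.i.d. coefficients and exponent $\chi<0$. So its time-one kernel has a unique invariant law $\pi$, and $Z_T\Rightarrow\pi$. By uniqueness, $\pi$ is invariant at all times.

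The process $\log(1+|Z_t|^2)$ has bounded drift and diffusion coefficients. Thus $T^{-1}\log(1+|Z_T|^2)$ is bounded in $L^2$. It tends to zero in probability, so
$$\mathbb E\log^+|Z_T|=o(T).\tag{12}$$

If $c=\infty$, then (6) gives $\Sigma(e^{uJ}z)=e^{uJ}\Sigma(z)e^{-uJ}$. The law of $Z_T$, and therefore $\pi$, is then invariant under the closure of the group $\{e^{uJ}\}$.

*Step 3: the most recent block.* Between times $-(k+1)N$ and $-kN$, the vector $a^{-1/2}U$ is transformed by an affine map $w\mapsto\Phi^{(k)}w+\beta^{(k)}$. These pairs form a stationary sequence in $k\ge0$, and
$$a^{-1/2}U_0^\circ=\beta^{(0)}+\sum_{k\ge1}\Phi^{(0)}\cdots\Phi^{(k-1)}\beta^{(k)}.\tag{13}$$
The vector $\beta^{(0)}$ has the law of $V_N$ for $\theta_0=\theta_{-1}=\theta^*$. Theorem 1 gives $\beta^{(0)}\Rightarrow Z_T$. For $c=\infty$ this uses the invariance from Step 2, along subsequences on which $e^{\varepsilon NJ}$ converges.

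*Step 4: the remote past.* Put $b\doteq-\chi/2>0$ and
$$\eta_k\doteq(\log\|\Phi^{(k)}\|+bT)^++\log^+|\beta^{(k)}|.$$
Lemma 3(c), applied to the product in the proof of Theorem 1, shows that $\eta_0$ is uniformly integrable as $\lambda\to0$. By (9) and (12),
$$\lim_{\lambda\to0}\mathbb E\eta_0=\mathbb E(\log\|\Psi_T\|+bT)^++\mathbb E\log^+|Z_T|=o(T).$$
We now apply the maximal ergodic inequality, which needs only stationarity of the blocks. Outside an event of probability at most $4\mathbb E\eta_0/(bT)$,
$$\eta_0+\dots+\eta_k\le(k+1)bT/4\quad\text{for all }k\ge0.$$
There the $k$-th term of the series in (13) has norm at most $e^{-kbT+(k+1)bT/4}\le e^{-kbT/2}$. Hence
$$\lim_{T\to\infty}\limsup_{\lambda\to0}\mathbb P\Big(|a^{-1/2}U_0^\circ-\beta^{(0)}|>\frac1{e^{bT/2}-1}\Big)=0.$$
With Steps 2 and 3 this gives $a^{-1/2}U_0^\circ\Rightarrow\pi$. Multiplying by $C_\lambda$ completes (a).

*Step 5: instability.* Part (b) follows from $\|\Phi_N\|\Rightarrow\|\Psi_T\|$ and (9), since now $\chi>0$.

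For (c), let $j_\lambda$ be the infimum of $\mathbb E\log|\Phi_Ne|$ over $\mathcal F_0$-measurable unit vectors $e$. These logarithms are uniformly integrable, by Lemma 3(c) and
$$\|\Phi_N^{-1}\|\le\gamma^{-dN}\|\Phi_N\|^{2d-1}.$$
Choose near-minimizers and pass to subsequences along which they converge in law. Lemma 3(b) gives
$$\liminf j_\lambda\ge\inf_{|e|=1}\mathbb E\log|\Psi_Te|.$$
For a fixed unit vector $e$, the direction of $\Phi_{kN}e$ is $\mathcal F_{kN}$-measurable. Telescoping and stationarity give $\mathbb E\log|\Phi_{kN}e|\ge kj_\lambda$, so $\Lambda\ge j_\lambda/N$. Letting $\lambda\to0$ and then $T\to\infty$, Lemma 4 yields $\liminf\Lambda/\lambda\ge\alpha\ell-\frac12$. This matches (11).

Finally, let $\Lambda>0$. For almost every data sequence, the initial states with $\limsup_nn^{-1}\log|U_n|<\Lambda$ form an affine subspace or the empty set. This set is not the whole space, because $\|\Phi_n\|$ grows at rate $\Lambda$. Fubini's theorem finishes the proof. ∎

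Condition CE fails for a tapped delay line of length $d\ge2$. Parts (a) and (b) cover such regressors, but we do not prove for them that $\Lambda>0$ above $\alpha_*$.

## 7. Covariance Equations for Momentum LMS

For a symmetric matrix $M$, put $\Pi(M)\doteq\sum_j\Pi_jM\Pi_j$, where $\Pi_j$ are the projections onto the distinct eigenspaces of $R$. Let $\mathcal Q$ be the linear map on symmetric matrices with $\mathcal Q(\Delta\Delta^{\mathrm T})=Q(\Delta)$. All moments below are those of the limit law. The iterates themselves need not have any; see [4] for plain LMS.

**Theorem 3 (Moments of the Steady-State Limit).** *Assume the conditions of Theorem 2(a), and put $q\doteq CZ_\infty$.*

*(a) If $c<\infty$, then $q\sim\mathcal N(0,P)$. In an orthonormal eigenbasis of $R$, with eigenvalues $r_i$,*
$$P_{ij}=\frac{(S_0)_{ij}}{r_i+r_j+\frac c2(r_i-r_j)^2}.\tag{14}$$

*(b) Let $c=\infty$, and suppose $M\mapsto\frac\alpha2R^{-1}\Pi(\mathcal Q(M))$ has spectral radius less than one. Then $q$ is centered, and its covariance is the unique symmetric solution of*
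$$2RP=\Pi\big(S_0+\alpha\mathcal Q(P)\big).\tag{15}$$

*(c) Let $\alpha>0$, let CE hold, and let $S(\Delta)$ be positive definite for all $\Delta$. Then some moment of $q$ is infinite. In particular, $q$ is not Gaussian.*

*Proof.* (a) With $z_0=0$, (7) is a stable Ornstein–Uhlenbeck equation. Put $p\doteq B^{\mathrm T}Z_\infty$, $X\doteq\mathbb E[qp^{\mathrm T}]$ and $Y\doteq\mathbb E[pp^{\mathrm T}]$. The Lyapunov equation reads
$$X+X^{\mathrm T}=0,\qquad X=\sqrt c\,(Y-PR),\qquad2Y+\sqrt c\,(RX+X^{\mathrm T}R)=S_0.$$
The first two relations give $2Y=RP+PR$ and $X=\frac{\sqrt c}2[R,P]$, where the bracket is the commutator. The third becomes $RP+PR+\frac c2[R,[R,P]]=S_0$, which is (14).

(b) Start (8), with $z_0=0$, from a square integrable law invariant under $\{e^{sJ}\}$. The law of $Z_t$ keeps this invariance and is therefore centered. Its covariance $\Gamma_t$ and the matrix $P_t\doteq C\Gamma_tC^{\mathrm T}$ satisfy
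$$\dot\Gamma_t=-\Gamma_t+\big\langle e^{-sJ}B(S_0+\alpha\mathcal Q(P_t))B^{\mathrm T}e^{sJ}\big\rangle.$$
Since $Ce^{-sJ}B=-\Omega^{-1}\sin s\Omega$ and $\langle\sin(s\Omega)M\sin(s\Omega)\rangle=\frac12\Pi(M)$, we get
$$\dot P_t=-P_t+\tfrac12R^{-1}\Pi(S_0+\alpha\mathcal Q(P_t)).$$
For $Z_0=0$, the spectral condition keeps $P_t$, and hence $\Gamma_t$, bounded. By Fatou's lemma $\pi$ is square integrable. Starting from $\pi$ gives (15).

(c) The hypotheses give $S(\Delta)\succeq\kappa_0Q(\Delta)$ for some $\kappa_0>0$. By Lemma 4, $z^{\mathrm T}\Sigma(\sqrt\alpha z)z\ge\kappa|z|^4$ for some $\kappa>0$. The generator $\mathcal L$ of (8) thus satisfies, for $k\ge2$,
$$\mathcal L|z|^k\ge\tfrac k2\big((k-2)\kappa-1\big)|z|^k.$$
If $\pi$ had all moments, then $\int\mathcal L|z|^k\,d\pi=0$ for large $k$. This forces $\pi=\delta_0$, contradicting $\Sigma(0)\ne0$.

Finally, $|z|^2=2\langle|\Omega Ce^{sJ}z|^2\rangle$. Jensen's inequality, Fatou's lemma and the invariance of $\pi$ give $\mathbb E|Z_\infty|^k\le2^{k/2}\mathbb E|\Omega q|^k$. So $q$ has an infinite moment too. ∎

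## 8. Explicit Solution for Gaussian Regressors

**[CG]** For some $\sigma^2>0$ and $\tau>0$,
$$S(\Delta)=(\sigma^2+\tau\Delta^{\mathrm T}R\Delta)R+\tau R\Delta\Delta^{\mathrm T}R.$$

Suppose $x$ is a centered Gaussian process with $\mathbb E[x_kx_0^{\mathrm T}]=\rho_kR$, and the process $v$ is independent of $x$. Isserlis' formula then gives this form of $S$, with
$$\tau=\sum_{k\in\mathbb Z}\rho_k^2,\qquad\sigma^2=\sum_{k\in\mathbb Z}\rho_k\,\mathbb E[v_kv_0].$$
Note that CG implies CE.

**Theorem 4 (Exact Threshold and Student Limit).** *Assume C0, C1, CM, CS and CG.*

*(a) For every $R$,*
$$\ell=\frac{\tau\operatorname{tr}R}4,\qquad\alpha_*=\frac2{\tau\operatorname{tr}R}.$$

*(b) Let $0<\alpha<\alpha_*$ and $G(z)\doteq\sigma^2+\frac12\alpha\tau|z|^2$. Then $\mathbb E[\sigma^2/G(Z_\infty)]=1-\alpha/\alpha_*$.*

*(c) If moreover $R=rI$, then $\theta_0^\circ-\theta^*$ converges weakly to the Student law with density proportional to*
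$$\Big(1+\frac{\tau r|\Delta|^2}{2\sigma^2}\Big)^{-(\nu+d)/2},\qquad\nu=\frac4{\alpha\tau r}-2d.$$

*For $d=1$, condition CG can be replaced by $S_0>0$ and $Q(1)>0$, with $\sigma^2=S_0/R$ and $\tau=Q(1)/(2R^2)$.*

*Proof.* With $\hat R\doteq\operatorname{diag}(R,R)$, we first show that
$$\Sigma(z)z=\tfrac12\big(\sigma^2+\tfrac\tau2|z|^2\big)\hat Rz,\qquad\operatorname{tr}\Sigma(z)=\big(\sigma^2+\tfrac\tau2|z|^2\big)\operatorname{tr}R+\tfrac\tau2z^{\mathrm T}\hat Rz.\tag{16}$$

Let $u(s)$ and $w(s)$ be the upper halves of $e^{sJ}z$ and $e^{sJ}\tilde z$. Both solve $\ddot u=-Ru$, and the lower halves are $\Omega^{-1}\dot u$ and $\Omega^{-1}\dot w$. The quantity
$$\dot w\cdot\dot u+w^{\mathrm T}Ru=\tilde z^{\mathrm T}\hat Rz\tag{17}$$
is constant in $s$. Its two terms have equal means, by integration by parts. From (6) and CG,
$$\tilde z^{\mathrm T}\Sigma(z)z=\big\langle(\sigma^2+\tau|u|^2)\,\dot w\cdot\dot u+\tau(\dot w\cdot u)(u\cdot\dot u)\big\rangle.$$
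Put $\psi\doteq|u|^2-\frac12|z|^2$, so that $\langle\psi\rangle=0$ and $\dot\psi=2u\cdot\dot u$. Integration by parts and (17) give
$$\big\langle\psi\,\dot w\cdot\dot u+\tfrac12(\dot w\cdot u)\dot\psi\big\rangle=\tfrac12\big\langle\psi\,(\dot w\cdot\dot u+w^{\mathrm T}Ru)\big\rangle=0.$$
What remains is $(\sigma^2+\frac\tau2|z|^2)\langle\dot w\cdot\dot u\rangle$, which proves the first identity. The second follows from $\operatorname{tr}\Sigma(z)=\langle(\sigma^2+\tau|u|^2)\operatorname{tr}R+\tau u^{\mathrm T}Ru\rangle$.

(a) Setting $\sigma^2=0$ in (16) gives the same identities for $\Sigma_Q$. In (10) the terms containing $e^{\mathrm T}\hat Re$ cancel, so $\phi\equiv\tau\operatorname{tr}R/4$. Now apply Lemma 4.

(b) Let $k\doteq\alpha\tau$ and $\Sigma_\alpha(z)\doteq\Sigma(\sqrt\alpha z)$. By (16), $\Sigma_\alpha z=\frac12G\hat Rz$ and $\operatorname{tr}\Sigma_\alpha=G\operatorname{tr}R+\frac k2z^{\mathrm T}\hat Rz$. Hence
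$$\mathcal L\log G=-\frac{k|z|^2}{2G}+\frac{k\operatorname{tr}\Sigma_\alpha}{2G}-\frac{k^2z^{\mathrm T}\Sigma_\alpha z}{2G^2}=\frac{\sigma^2}G-1+\frac k2\operatorname{tr}R.$$
This function is bounded, and so is the diffusion coefficient of $\log G(Z_t)$. In the stationary regime $t^{-1}\log(G(Z_t)/G(Z_0))\to0$ in probability. Itô's formula and bounded convergence give $\int\mathcal L\log G\,d\pi=0$, which is (b).

(c) The rows of $BS(Cz)B^{\mathrm T}$ are divergence-free, because $CB=0$. Orthogonal changes of variables, averaging and scaling preserve this property. So the adjoint generator is
$$\mathcal L^*f=\tfrac12\operatorname{div}(zf+\Sigma_\alpha\nabla f).$$
For $R=rI$ and $f\doteq G^{-2/(kr)}$, the identity $\Sigma_\alpha z=\frac r2Gz$ gives $zf+\Sigma_\alpha\nabla f=0$. The function $f$ is integrable on $\mathbb R^{2d}$ exactly when $\alpha<\alpha_*$.

For a well-posed diffusion, a probability law that annihilates $\mathcal L$ on smooth compactly supported functions is invariant [16, Theorem 4.9.17]. Thus $\pi$ has density proportional to $f=G^{-(\nu+2d)/2}$. The claimed law is the distribution of $\sqrt\alpha\,CZ_\infty$, obtained by integrating out the last $d$ coordinates.

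For $d=1$, the function $S$ differs from the form in CG by a linear term. Its contribution to (6) is the mean of a homogeneous cubic in $\sin s\Omega$ and $\cos s\Omega$, which is zero. ∎

For $d=1$ the value $\ell=Q(1)/(8R)$ has the familiar weak-disorder form; compare [10, 12].

## 9. Comparison with Plain LMS

Plain LMS with a small gain $a$, normalized by $a^{-1/2}$, has asymptotic covariance $P_0$, where $RP_0+P_0R=S_0$. Theorem 3 of [1] states that Momentum LMS, normalized by $\lambda^{-1/2}$, has covariance $cP_0$. In our normalization this says $P=P_0$. By (14), it is true if and only if $RS_0=S_0R$. The diagonal entries in the eigenbasis of $R$ agree in every case. Covariance equations without commutativity were known for independent additive noise [22, Theorem 2].

At finite effective gain the two algorithms can differ even in stability. Let $d=1$, and let $x_n\in\{0,1\}$ be a stationary Markov chain that switches with probability $p\in(0,1)$. Let $v$ be bounded, centered, non-zero i.i.d. noise, independent of $x$. Plain LMS with gain $\alpha$ has exponent $\frac12\log|1-\alpha|$, so its threshold is $2$ for every $p$. Here $R=\frac12$ and $Q(1)=(1-p)/(4p)$, so Theorem 4 gives
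$$\alpha_*=\frac{8p}{1-p}.$$
This takes every positive value. At equal effective gain, momentum close to one can thus destabilize a stable LMS filter, or stabilize an unstable one.

For independent Gaussian regressors, $\tau=1$. The rule of thumb that the gain should stay below $2/\operatorname{tr}R$ then becomes the exact almost sure threshold for $\mu/(1-\gamma)$ as $\gamma\to1$. In this case $G$ is the mean-square prediction error averaged over the fast oscillation. By Theorem 4(b), its harmonic mean is exactly $\sigma^2/(1-\frac12\alpha\operatorname{tr}R)$.

## 10. Summary

For stationary ergodic signals satisfying C1 and CM, we extended the weak convergence theorem for Momentum LMS from gains of order $(1-\gamma)^2$ to gains of order $1-\gamma$. No truncation is needed, and the passage to the steady state is proved for every limiting effective gain below $\alpha_*$. Under CE the algorithm is unstable above $\alpha_*$. Under CG the threshold is $2/(\tau\operatorname{tr}R)$, and for isotropic regressors the limit is a Student law. The critical case $\alpha=\alpha_*$, and the sign of $\Lambda$ above the threshold when CE fails, are not settled here.
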